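# An approximation scheme for inverse convex ordered median problems in networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inverse ordered median problem, edge lengths or vertex weights are to be changed at minimum cost so that prescribed facilities become optimal. This is NP-hard already for one facility on a tree and a convex objective. We give an approximation scheme for all convex ordered median objectives, any fixed number of facilities and all networks of bounded treewidth. Lengths and weights may vary simultaneously within positive bounds, under separable monotone costs. For every fixed $\varepsilon>0$, the algorithm finds in polynomial time a modification that costs no more than any feasible one and makes the facilities optimal up to a factor $1+\varepsilon$. It also gives polynomial time approximation schemes for the budget-constrained inverse, reverse and downgrading problems. Unless P = NP, the factor $1+\varepsilon$ cannot be removed at any cost, the running time cannot be polynomial in $1/\varepsilon$, and neither convexity nor the treewidth bound can be dropped.

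**Keywords:** Inverse optimization, location problem, ordered median, approximation scheme, treewidth

## 1 Introduction

An inverse location problem starts from facilities that are already in place. It asks for the cheapest change of the network after which their location is optimal. We measure the quality of a location by the ordered median function of Nickel and Puerto [19]. Its convex case contains the median, center, centdian and $k$-centrum objectives.

Exact polynomial time algorithms are known for several special cases on trees. Examples are the inverse 1-median problem with variable weights [7] and the inverse 1-center problem with variable lengths [2]. On general networks the inverse center and $p$-median problems are NP-hard [8, 4], and hardness already appears on cactus graphs [16].

Gassner [13] studied convex ordered medians on trees with variable edge lengths. She solved the unit-weight $k$-centrum case in polynomial time and showed that either arbitrary weights or arbitrary convex multipliers make the problem NP-hard. Later work treats other cost functions [17], variable weights and relaxed bounds [15, 18], and the non-convex anti-$k$-centrum objective [21]. These papers give further hardness proofs and exact algorithms for special cases. We are not aware of an approximation scheme for the hard cases. Our aim is to provide one for the whole convex model, on trees and well beyond them.

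The problem is defined as follows. Let $G=(V,E)$ be a connected graph with $n$ vertices, edge lengths $\ell$ and vertex weights $w$. For a nonzero vector $\lambda\in\mathbb Q_+^n$ and $z\in\mathbb R_+^V$ put

$$\Psi(z)=\sum_{i=1}^n\lambda_i z_{(i)},$$

where $z_{(1)}\le\dots\le z_{(n)}$ are the sorted entries of $z$. We call $\lambda$ *convex* if $\lambda_1\le\dots\le\lambda_n$. A *location* is a $p$-tuple $Y$ of points of $G$, which may lie inside edges. Its objective value is

$$f(Y)=\Psi\big((w_v\,d(v,Y))_{v\in V}\big),$$

where $d$ is the shortest path distance. We write $\mathrm{opt}=\min_Y f(Y)$.

A vertex is either a *client* or has the fixed weight 0. We assume that there are more than $p$ clients. Every edge length and every client weight has a current value and an interval of admissible values. The interval contains the current value, has positive rational endpoints and may be a single point.

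Each of these parameters also has a cost function that can be evaluated in polynomial time. It vanishes at the current value and does not decrease as the parameter moves away from that value in either direction. A *modification* $\mu=(\ell,w)$ is a choice of admissible values, and $c(\mu)$ is the sum of their costs. This covers weighted $\ell_1$, quadratic and sum-type Hamming costs.

Finally, a location $X$ consisting of $p$ vertices is given. The *gap* of a modification $\mu$ is $f_\mu(X)/\mathrm{opt}_\mu$. The inverse problem InvP asks for a cheapest modification with gap 1, and such modifications are called *feasible*. The problem of [13] has $p=1$, a tree, fixed weights and $\ell_1$ costs.

Our main result, Theorem 4.3, concerns convex $\lambda$, fixed $p$, fixed $\varepsilon>0$ and graphs of bounded treewidth. We compute in polynomial time a list of modifications which contains, for **every** modification $\mu^*$, a modification $\mu$ with

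$$c(\mu)\le c(\mu^*),\qquad f_\mu(X)\le(1+\varepsilon)f_{\mu^*}(X),\qquad \mathrm{opt}_\mu\ge\frac{\mathrm{opt}_{\mu^*}}{1+\varepsilon}.\tag{1}$$

In particular, if InvP is feasible, then $X$ can be made almost optimal without exceeding the optimal cost. Relaxing optimality is unavoidable, since it is NP-hard to find any feasible modification at all.

The proof has to overcome two obstacles. First, $X$ must be compared with all other locations in a metric that is not yet known. We show that a bounded number of inequalities suffices for this. Second, an ordered median function can depend on $\Theta(\log n)$ scales of weighted distances. The usual rounding methods for multicriteria problems [20] are polynomial only for a fixed number of criteria, so we use a different pruning rule in the dynamic program.

**Organization of this paper.** Section 2 proves an approximate optimality criterion for networks of bounded treewidth. Section 3 contains three hardness results that delimit what can be achieved. The approximation scheme is developed in Section 4.

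**Notation.** Products of vectors are taken componentwise, and $\mathbf 1_A$ is the indicator vector of $A$. The distance to a set is the infimum of the distances to its points. The Euclidean norm is written $\|\cdot\|$. For convex $\lambda$ we normalize $\lambda_n=1$. In this case

$$\Psi(z)=\max_\varphi\sum_{v\in V}\lambda_{\varphi(v)}z_v,\tag{2}$$

where $\varphi$ ranges over the bijections $V\to\{1,\dots,n\}$, and every $\varphi$ that sorts $z$ attains the maximum. Hence $\Psi$ is monotone, positively homogeneous and subadditive, and $\max_v z_v\le\Psi(z)\le n\max_v z_v$.

## 2 Convex ordered median problems on networks of bounded treewidth

For one facility on a tree, optimality is a local condition [14]. This fails in the presence of cycles or of several facilities. The following theorem takes its place. Throughout this section, lengths and weights are fixed and $\lambda$ is convex.

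**Theorem 2.1 (Approximate optimality criterion).** *For all $\tau,p$ and $\eta\in(0,1)$ there is an integer $K=K(\tau,p,\eta)$ with the following property. If $G$ has treewidth at most $\tau$, then its points can be covered by nonempty sets $R_1,\dots,R_K$ such that*

$$\Psi\big((w_v\,d(v,R_{i_1}\cup\dots\cup R_{i_p}))_{v\in V}\big)\ge(1-\eta)\,\mathrm{opt}$$

*for all $i_1,\dots,i_p\in\{1,\dots,K\}$.*

Every location lies in one of these $K^p$ unions, so the inequalities bound all objective values from below. We use a theorem of Abbasi et al., in the formulation of Bourneuf and Pilipczuk.

**Theorem 2.2 ([1], see also [6, Theorem 1.2]).** *Let $\gamma,r>0$, and let $(y_1,v_1),\dots,(y_m,v_m)$ be pairs of vertices in a graph of treewidth at most $\tau$ with positive edge lengths. Suppose that $d(v_i,y_j)\le r$ for all $i<j$ and $d(v_i,y_i)>(1+\gamma)r$ for all $i$. Then $m$ is bounded by a function of $\tau$ and $\gamma$.*

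Subdividing edges leaves the treewidth at most $\max\{\tau,2\}$, so the theorem also holds for points inside edges. The next two lemmas adapt the use of distance bounds and subgradients in [1].

Scale the lengths so that $\mathrm{opt}=1$, and let $Y^*=(y_1^*,\dots,y_p^*)$ be optimal. Assign each client to a nearest point $y_a^*$, and let $V_a$ be the set of clients assigned to it. For nonempty $V_a$, a client $v\in V_a$ and a set or tuple of points $Y$, define

$$W_a=\Psi(w\mathbf 1_{V_a}),\qquad u_v=d(v,y_a^*)+\frac2{W_a},\qquad h_v(Y)=\min\Big\{1,\frac{d(v,Y)}{u_v}\Big\}.$$

For vertices of weight 0 put $u_v=h_v(Y)=0$. In the rest of this section, sums over $v$ range over the clients.

**Lemma 2.3.** *We have $\Psi(wu)\le 2p+1$, and $\Psi(wu\,h(Y))\ge1$ for every location $Y$.*

*Proof.* The first inequality follows from subadditivity. If $d(y_a^*,Y)\le 2/W_a$ for all nonempty $V_a$, then $d(v,Y)\le u_v$ for all clients. In this case $\Psi(wu\,h(Y))=f(Y)\ge1$.

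Otherwise $d(y_a^*,Y)>2/W_a$ for some $a$. Then $u_vh_v(Y)+d(v,y_a^*)\ge 2/W_a$ for all $v\in V_a$. Multiplying by $w_v$ and applying $\Psi$ gives $\Psi(wu\,h(Y))+f(Y^*)\ge2$. ∎

For each location $Y$ choose a bijection $\varphi$ that sorts $wu\,h(Y)$, and put $\nu_Y(v)=\lambda_{\varphi(v)}w_vu_v$. We regard $\nu_Y$ as a measure on the clients. By (2) and Lemma 2.3,

$$\nu_Y(V)\le2p+1,\qquad \sum_v\nu_Y(v)h_v(Y)\ge1.\tag{3}$$

Below, "bounded" means bounded in terms of $\tau$, $p$ and $\eta$ only.

**Lemma 2.4.** *There are boundedly many locations $Y_1,\dots,Y_m$ such that every location $Y$ satisfies $\sum_v\nu_{Y_i}(v)h_v(Y)\ge1-\eta$ for some $i$.*

*Proof.* Start with the empty sequence, and append a location that violates the assertion as long as there is one. It suffices to bound the length $m$ of any sequence obtained in this way. Write $\nu_i=\nu_{Y_i}$ and $\gamma=\eta/(4p+2)$. By (3),

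$$\sum_v\nu_i(v)\big(h_v(Y_i)-h_v(Y_j)\big)>\eta\qquad(i<j).$$

Each difference in this sum is at most 1, and the differences of size at most $\gamma$ contribute at most $\eta/2$. Hence the clients with $h_v(Y_j)<h_v(Y_i)-\gamma$ have $\nu_i$-measure more than $\eta/2\ge\gamma\nu_i(V)$.

We extract a subsequence. Take the smallest index $i$ that has not been processed or discarded. By averaging, some client $v_i$ satisfies $h_{v_i}(Y_j)<h_{v_i}(Y_i)-\gamma$ for at least a fraction $\gamma$ of the remaining indices $j>i$. For at least a fraction $\gamma/p$ of the remaining indices, this inequality holds and a point of $Y_j$ nearest to $v_i$ has one common position $a_i$ in the tuple. Discard the other indices $j>i$ and repeat. The length of the resulting subsequence tends to infinity with $m$, uniformly over all instances.

At the loss of a bounded factor in length, we may assume that all $a_i$ equal some $a$, that all $v_i$ lie in one set $V_b$, and that all values $h_{v_i}(Y_i)$ lie in one interval $[r+\gamma/2,\,r+\gamma]$. If at least two indices remain, then $0<r\le1-\gamma/2$. Let $y_i$ be the $a$-th point of $Y_i$ and write $u_i=u_{v_i}$. Then

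$$d(v_i,y_j)<ru_i\quad(i<j),\qquad d(v_i,y_i)\ge(1+\gamma/2)\,ru_i.\tag{4}$$

Let $y$ be the last of the points $y_i$, and put $U=d(y,y_b^*)+2/W_b$. Every earlier index satisfies $|u_i-U|\le d(v_i,y)<(1-\gamma/2)u_i$, and therefore $U/2<u_i<2U/\gamma$. Drop the last index. At the loss of another bounded factor, we may assume that $\bar u\le u_i\le(1+\gamma/8)\bar u$ for a common number $\bar u$.

With $r'=(1+\gamma/8)r\bar u$, the inequalities (4) give $d(v_i,y_j)\le r'$ for $i<j$ and $d(v_i,y_i)>(1+\gamma/8)r'$. Theorem 2.2 bounds the length of the subsequence, and hence $m$. ∎

**Lemma 2.5.** *Let $\nu$ be a measure on the clients with $\nu(V)\le2p+1$. The points of $G$ can be partitioned into boundedly many sets $R$ such that*

$$\sum_v\nu(v)\big(h_v(y)-h_v(R)\big)\le\eta/p\qquad\text{for all }y\in R.$$

*Proof.* Put $\xi=\eta/(3p)$. There is a nonempty vertex set $S$ of bounded size such that every component of the point set $G\setminus S$ has measure at most $\xi$. To find it, root a tree decomposition. Repeatedly take a lowest bag whose subtree carries remaining measure more than $\xi$, add this bag to $S$, and delete the measure of the subtree. There are at most $(2p+1)/\xi$ rounds. If there is none, let $S$ consist of any vertex.

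Merge the components into at most $(2p+1)/\xi+1$ groups, each of measure at most $2\xi$. For $s\in S$ and $t\ge0$ define

$$g_{v,s}(t)=\min\Big\{1,\frac{d(v,s)+t}{u_v}\Big\},\qquad \psi_s(t)=\sum_v\nu(v)g_{v,s}(t).$$

These functions are continuous and nondecreasing, and $0\le\psi_s\le2p+1$. Split each group according to the vector $\big(\lfloor |S|\,\psi_s(d(s,y))/\xi\rfloor\big)_{s\in S}$ of its points $y$. Together with the singletons of $S$, this gives a partition of bounded size.

The assertion is trivial for singletons. Let $R$ be a part of a group, and let $y\in R$. Clients in that group contribute at most $2\xi$ to the sum. Every path from another client $v$ to the group meets $S$. Thus $h_v(y)=\min_s g_{v,s}(d(s,y))$ and $h_v(R)=\min_s g_{v,s}(d(s,R))$, which implies

$$h_v(y)-h_v(R)\le\sum_{s\in S}\big(g_{v,s}(d(s,y))-g_{v,s}(d(s,R))\big).$$

These clients therefore contribute at most $\sum_s\big(\psi_s(d(s,y))-\psi_s(d(s,R))\big)\le\xi$. ∎

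*Proof of Theorem 2.1.* Apply Lemma 2.5 to each measure $\nu_{Y_i}$ of Lemma 2.4, and take the common refinement of the partitions. Refining preserves the inequality of Lemma 2.5.

Consider parts $R_{i_1},\dots,R_{i_p}$ with union $R$. Choose $y_k\in R_{i_k}$, put $Y=(y_1,\dots,y_p)$, and let $\nu$ be the measure that Lemma 2.4 provides for $Y$. We have

$$h_v(Y)-h_v(R)\le\sum_{k=1}^p\big(h_v(y_k)-h_v(R_{i_k})\big).$$

Since $u_vh_v(R)\le d(v,R)$, equation (2) gives

$$\Psi\big((w_vd(v,R))_v\big)\ge\sum_v\nu(v)h_v(R)\ge1-2\eta .$$

Replace $\eta$ by $\eta/2$, and repeat sets if necessary to obtain exactly $K$ of them. ∎

## 3 NP-hardness results

In this section $p=1$, the prescribed facility is a vertex $x$, the weights are fixed, and the cost is the $\ell_1$-norm. Edges have fixed length unless an interval is specified. In the first two reductions the current lengths can be taken to be the left endpoints of the intervals.

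### 3.1 The case of exact optimality

The reductions in [13] start from Partition and leave room for a fully polynomial approximation scheme. For the general convex problem on trees, the next theorem excludes any approximation of the cost under exact optimality. It also excludes a running time polynomial in $1/\varepsilon$ for (1).

**Theorem 3.1.** *For convex $\lambda$ on trees, it is NP-hard to distinguish feasible instances from instances in which every modification has gap at least $1+1/(160n^3)$. This holds for weights in $\{0,1,2\}$ and polynomially bounded integer data.*

*Proof.* Given a digraph with arcs $1,\dots,m$ and an integer $1\le b\le m$, it is NP-hard to decide whether at least $b$ arcs leave some vertex set. This follows from Max Cut [12] by replacing each edge with two opposite arcs.

For each vertex $i$ of the digraph, join $x$ to a vertex $z_i$ by an edge of length $t_i\in[1,2]$. The vertices $x$ and $z_i$ have weight 0. For the arc $k=(i,j)$, attach to $z_i$ a leaf $u_k$ of weight 2 at distance $3k-2$, and attach to $z_j$ a leaf $v_k$ of weight 1 at distance $6k-1$. Attach to $x$ a leaf $y$ of weight 1 at distance $8m$. Let

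$$\lambda=(0,\dots,0,\,1,2,\dots,2m,\;3m^2+m+b).$$

The weighted distances from $x$ to $u_k$ and $v_k$ are $6k-2(2-t_i)$ and $6k+(t_j-1)$. So these two leaves receive the multipliers $2k-1$ and $2k$, and $y$ receives the last one. The pair contributes $6k-2$ to $\sum_v\lambda_{\varphi(v)}w_v$ if $u_k$ comes first, and $6k-1$ otherwise. Note that $\sum_k(6k-2)=3m^2+m$.

Suppose that at least $b$ arcs leave a set $U$. Put $t_i=2$ for $i\in U$ and $t_i=1$ otherwise. The two leaves of each arc leaving $U$ are then tied. Choose a sorting $\varphi$ that puts $u_k$ second for exactly $b$ arcs. With the weights $\lambda_{\varphi(v)}w_v$, the leaf $y$ carries exactly half of the total. Hence no branch at $x$ carries more than half, and $x$ minimizes $\sum_v\lambda_{\varphi(v)}w_vd(v,\cdot)$. By (2) this function is a lower bound on $f$, and it equals $f$ at $x$. Thus $x$ is optimal.

Suppose now that no such set exists, and consider any modification. Fewer than $b$ arcs leave $\{i\mid t_i>3/2\}$. For every other arc $k$, the weighted distance of $v_k$ exceeds that of $u_k$ by at least $1/2$. Move the facility from $x$ by $1/2$ towards $y$. During the move these pairs keep their order, different pairs do not mix, and $y$ stays last. The slope of $f$ is therefore at most

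$$(3m^2+m+b-1)-(3m^2+m+b)=-1.$$

Hence $\mathrm{opt}\le f(x)-1/2$. Since $f(x)\le10m^2\cdot8m\le80n^3$, the bound on the gap follows. ∎

### 3.2 The case of non-convex multipliers

**Theorem 3.2.** *If $\lambda$ may be any unit vector, then on trees it is NP-hard to distinguish feasible instances from instances in which every modification has gap more than $2^n$.*

*Proof.* We reduce from Independent Set [12]. Let the given graph have vertices $1,\dots,q$ and edges $e_1,\dots,e_m$, and let $b\le q$ be the required size. Put

$$N=qm+1,\qquad k=q(N+m)+3,$$

$$c_0=bN,\qquad c_s=b(m-s)+2\quad(1\le s\le m),\qquad c_{m+1}=0.$$

The number $n$ of vertices of the following tree does not depend on $B$, and we take $B=2^{n+2}$.

Join a vertex $o$ to vertices $z_1,\dots,z_q$ by edges of length $t_i\in[1,B^{2m+4}]$. Attach *item leaves* to each $z_i$ by unit edges. An item leaf has a level $s\in\{0,\dots,m\}$ and weight $B^{-2s-2}$. The vertex $z_i$ gets $N$ leaves of level 0. For $1\le s\le m$, it gets exactly $m-s+|\{i\}\cap e_s|$ leaves of level at least $s$. This is possible because these numbers do not increase with $s$. There are at most $k-3$ item leaves.

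For $s=0,\dots,m+1$, join $o$ to a vertex $y_s$ by an edge of length $B^{2s+1}$. Attach $k-c_s$ *star leaves* of weight 1 to $y_s$. Their edges have length 1 if $s\in\{0,m+1\}$ and length $1/B$ otherwise. All inner vertices have weight 0, and $x=y_0$. Choose the unit vector $\lambda$ for which $f(y)$ is the $k$-th smallest weighted distance from $y$ to a leaf. Only item leaves can have weighted distance less than 1 from $x$, so $f(x)\ge1$ under every modification.

Let $I$ be an independent set of size $b$. Put $t_i=1$ for $i\in I$ and $t_i=B^{2m+4}$ otherwise. The star leaves of $x$ and the $c_0$ leaves of level 0 belonging to $I$ show that $f(x)=1$. Assume that $f(y)<1$ for some point $y$. Then at least three star leaves are at distance less than 1 from $y$. All such leaves belong to one $y_s$ with $1\le s\le m$, and $d(y,y_s)<2$. An item leaf at weighted distance less than 1 from $y$ must then belong to $I$ and have level at least $s$. There are at most $b(m-s)+1<c_s$ such leaves. So fewer than $k$ leaves have weighted distance less than 1, a contradiction. Hence $x$ is optimal.

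Now suppose that there is no independent set of size $b$. Consider any modification and put $I=\{i\mid t_i\le B^3\}$.

If $|I|<b$, then at most $k-c_0+(b-1)N+qm<k$ leaves have weighted distance less than $B$ from $x$. Thus $f(x)\ge B$, whereas $f(y_{m+1})\le1$.

If $|I|\ge b$, choose $b$ elements of $I$. They contain some edge $e_s$, and so they have $c_s$ leaves of level at least $s$. The weighted distance of these leaves from $y_s$ is at most $(B^{2s+1}+B^3+1)B^{-2s-2}\le3/B$. Thus $f(y_s)\le3/B$, whereas $f(x)\ge1$.

In both cases the gap is at least $B/3>2^n$. ∎

### 3.3 The case of general graphs

**Theorem 3.3.** *Let $1\le\rho<3/2$ and $C\ge1$ be constants. Unless P = NP, no polynomial time algorithm finds, for every feasible instance on a general graph, a modification with gap at most $\rho$ and cost at most $C$ times the optimal cost of InvP. This holds for the center objective with unit weights.*

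*Proof.* Given an instance of Set Cover, take the incidence graph of its sets and elements, with unit lengths. Join a new vertex $x$ to each set by an edge of current length 2 with interval $[1,2]$. Add two vertices $a,a'$ joined to $x$, and a vertex $y$ joined to all other vertices, using edges of length 2.

Since $d(a,a')=4$ and $f(y)=2$, we have $\mathrm{opt}=2$ under every modification. Every path from $x$ to an element has length at least 4, except for the two-edge paths through a set. Shortening the edges of a minimum cover to 1 is feasible, and costs the size of that cover. Conversely, if the gap is at most $\rho$, then the sets whose edges have length at most $2\rho-1$ form a cover. Each of them costs at least $3-2\rho$. The algorithm would therefore approximate Set Cover within $C/(3-2\rho)$, which is NP-hard [11]. ∎

## 4 Inverse convex ordered median problems on networks of bounded treewidth

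We first treat an abstract dynamic program with many additive criteria. We then pass from additive criteria to ordered median functions, and finally encode the criterion of Section 2.

**Selections with many criteria.** Let $H$ be a rooted tree in which every node has at most two children. Each node has an explicit list of *options*. An option has a rational cost and prescribes a *state* for each incident edge of $H$. A *selection* $\sigma$ picks one option at each node so that the two states on every edge agree. Its cost $c(\sigma)$ is the sum of the costs of its options.

In the next lemma every option also carries a vector in $\mathbb Q_+^D$, and $a(\sigma)$ is the sum of the chosen vectors. The analysis passes the outcome of earlier subproblems on to later ones, as in the recursive greedy method of Chekuri and Pál [10]. An LP-based approach to dynamic programs with many packing constraints is given in [3].

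**Lemma 4.1.** *Let $\eta\in(0,1)$ be rational. In time $2^{O(D/\eta)}$ times a polynomial in the input length, one can compute a list of selections with the following property. For every selection $\sigma^*$ with $a(\sigma^*)\in[0,1]^D$, the list contains a selection $\sigma$ with*

$$c(\sigma)\le c(\sigma^*),\qquad\|a(\sigma)-a(\sigma^*)\|_1\le\eta D.$$

*Proof.* Put

$$\delta=\eta^2/16,\qquad J=\lceil\log_2(D/\delta)\rceil,\qquad s_j=\frac{\delta}{(j+1)^2},\qquad\theta_j=\delta\,8^{-j}.$$

We call $\|a(\sigma)\|_1$ the *mass* of $\sigma$. The proof has four parts.

*1. Centers.* Define

$$G_j=\big\{s_j(k+\mathbf 1)\ \big|\ k\in\mathbb Z_+^D,\ \|k\|_1\le2D2^{-j}/s_j\big\},$$

$$Z_0=\big(\sqrt\delta\,\mathbb Z\cap[0,1]\big)^D,\qquad Z_{j+1}=\{z-g\mid z\in Z_j,\ g\in G_j\}.$$

The inequality $\ln(1+t)\le\sqrt t$ gives

$$\binom{D+u}{D}\le(1+u/D)^D(1+D/u)^u\le e^{2\sqrt{Du}}.$$

Hence $\ln|G_j|\le2\sqrt{2/\delta}\,D(j+1)2^{-j/2}$. These bounds have sum $O(D/\eta)$, so $|Z_j|\le2^{O(D/\eta)}$ for all $j$. All entries of the vectors in $Z_j$ are $O(D)$ in absolute value.

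*2. Pieces.* Let $H_t$ be the subtree rooted at $t$. A *piece* is a single node, a set $H_t$, or a set $H_t\setminus H_{t'}$ with $t'$ a proper descendant of $t$, together with prescribed states on the edges that leave it. Selections for a piece must respect these states. There are polynomially many pieces.

Given a selection of mass $m$ for a piece $P$, we can partition $P$ into at most seven pieces, each of which is a single node or has mass at most $m/2$. Indeed, choose a node whose removal leaves components of mass at most $m/2$. If $P=H_t\setminus H_{t'}$, also remove the lowest common ancestor of this node and $t'$. At most five components remain, and each has the required form. The selection supplies the states on the cut edges.

*3. The algorithm.* We compute a list $\mathcal L(P,j)$ of selections for every piece $P$ and for $j=J,J-1,\dots,0$. If $P$ is a single node, the list contains all its selections. Otherwise we proceed as follows.

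For $j=J$, delete the options of mass more than $\delta$. For each $z\in Z_J$, round the mass of each option and the inner product of its vector with $z$ down to multiples of $\theta_J/(5|H|)$. The two rounded sums take polynomially many values. Ordinary dynamic programming finds a cheapest selection for each pair of values, and all these selections go into the list.

For $j<J$, consider all partitions of $P$ into at most seven pieces $P_i$ with compatible states. Form all unions of one member from each $\mathcal L(P_i,j+1)$, and discard those of mass more than $2D$. For each $z\in Z_j$ and each value of the pair

$$\Big(\big\lfloor\|a(\sigma)\|_1/\theta_{j+1}\big\rfloor,\ \big\lfloor\|a(\sigma)-z\|^2/\theta_{j+1}\big\rfloor\Big),$$

keep one cheapest union.

The output is $\mathcal L(H,0)$. Since $1/\theta_J$ is polynomial in $D/\eta$, the list sizes and the running time are within the stated bound.

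*4. Correctness.* Put $e_j=\delta+2\sum_{i=j}^{J-1}s_i\le5\delta$. We prove the following claim by downward induction on $j$.

Let $z\in Z_j$, and let $\sigma^*$ be a selection for $P$ with vector $a^*$ and mass $m^*$. Suppose that $P$ is a single node or $m^*\le D2^{-j}$. Then some $\sigma\in\mathcal L(P,j)$, with vector $a$, satisfies

$$c(\sigma)\le c(\sigma^*),\qquad\|a\|_1\le m^*+\theta_j,\qquad\|a-z\|^2\le\|a^*-z\|^2+e_jm^*+\theta_j.\tag{5}$$

For a single node take $\sigma=\sigma^*$. For other pieces and $j=J$ we have $m^*\le\delta$. Take the stored selection with the same rounded sums as $\sigma^*$. Its mass and its inner product with $z$ differ from those of $\sigma^*$ by at most $\theta_J/5$. Therefore

$$\|a-z\|^2-\|a^*-z\|^2\le(m^*+\theta_J/5)^2+2\theta_J/5\le\delta m^*+\theta_J .$$

Now let $j<J$. Partition $P$ into $P_1,\dots,P_r$ as in Part 2. Let $a_i^*$ and $m_i^*$ be the vector and the mass of $\sigma^*$ on $P_i$. We choose selections $\sigma_i\in\mathcal L(P_i,j+1)$, with vectors $a_i$, one after another. At step $i$ put

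$$o_i=\sum_{k<i}a_k+\sum_{k>i}a_k^*.$$

The earlier choices satisfy (5), so $\|o_i\|_1\le m^*+7\theta_{j+1}\le2D2^{-j}$. Hence some $g_i\in G_j$ satisfies $0\le g_i-o_i\le s_j\mathbf 1$. Choose $\sigma_i$ by the induction hypothesis for the center $z-g_i\in Z_{j+1}$. Since $a_i\ge0$,

$$\begin{aligned}
\|a_i+o_i-z\|^2-\|a_i^*+o_i-z\|^2
&=\|a_i+g_i-z\|^2-\|a_i^*+g_i-z\|^2+2\langle g_i-o_i,\,a_i^*-a_i\rangle\\
&\le(e_{j+1}+2s_j)\,m_i^*+\theta_{j+1}.
\end{aligned}$$

The left-hand sides telescope, because $a_i+o_i=a_{i+1}^*+o_{i+1}$. So the union of the $\sigma_i$ satisfies (5) with $7\theta_{j+1}$ in place of $\theta_j$. In particular, its mass is at most $2D$. The union that is kept in its place for the center $z$ is no more expensive. Its mass and its squared distance from $z$ are larger by at most $\theta_{j+1}$. As $8\theta_{j+1}=\theta_j$, the claim follows.

Finally, let $\sigma^*$ be as in the lemma. Choose $z\in Z_0$ with $\|a^*-z\|^2\le\delta D$. By (5) we obtain $\|a-z\|^2\le7\delta D$, and hence

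$$\|a-a^*\|_1\le\sqrt D\,(\sqrt7+1)\sqrt{\delta D}\le\eta D.\qquad∎$$

**Selections with ordered median criteria.** Suppose now that every $v\in V$ has its own node in $H$, whose options carry $Q$ nonnegative rational numbers. A selection $\sigma$ then defines vectors $z^1(\sigma),\dots,z^Q(\sigma)\in\mathbb Q_+^V$. As is common in ordered optimization (see [9]), we enumerate rough profiles of these vectors.

**Lemma 4.2.** *Fix $Q$ and a rational $\eta\in(0,1)$, and let $\lambda$ be convex. In polynomial time one can compute a list that contains, for every selection $\sigma^*$, a selection $\sigma$ with $c(\sigma)\le c(\sigma^*)$ and*

$$|\Psi(z^r(\sigma))-\Psi(z^r(\sigma^*))|\le\eta\,\Psi(z^r(\sigma^*))\qquad(r=1,\dots,Q).$$

*Proof.* We obtain the relative error $19\eta$, which suffices after rescaling $\eta$. We make polynomially many guesses about $\sigma^*$ and return the union of the lists for all guesses.

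Consider one index $r$ and write $z^*=z^r(\sigma^*)$. Guess the largest entry of $z^*$, and delete the options whose $r$-th number is larger. If that entry is 0, nothing more is needed for this index. Otherwise scale it to 1, so that $\Psi(z^*)\ge1$.

Let $\Lambda(k)$ be the sum of the $\min\{k,n\}$ largest multipliers. This function is concave and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Moreover,

$$\Psi(z)=\int_0^\infty\Lambda\big(|\{v\mid z_v>t\}|\big)\,dt .$$

Put $t_i=(\eta/n)(1+\eta)^i$, and let $I=O(\log n)$ be the first index with $t_I\ge1$. Define

$$N_i(z)=|\{v\mid z_v>t_i\}|,\qquad\widehat\Psi(z)=\sum_{i=1}^I(t_i-t_{i-1})\Lambda(N_i(z)).$$

The integral over $[0,t_1]$ is at most $nt_1\le2\eta$, and consecutive intervals have length ratio $1+\eta$. Hence

$$\widehat\Psi(z)\le\Psi(z)\le(1+\eta)\widehat\Psi(z)+2\eta\qquad\text{for }z\in[0,1]^V.\tag{6}$$

For each $i$, guess the least power of two $n_i\ge\max\{1,N_i(z^*)\}$. The sequence $(n_i)$ is nonincreasing, so there are at most $2^{I+\log_2n+2}$ possibilities. Put $q_i=(t_i-t_{i-1})\Lambda(n_i)$ and $q=\sum_iq_i$. Concavity gives $q\le2\widehat\Psi(z^*)+t_I\le4\Psi(z^*)$.

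Concavity also gives $|\Lambda(N)-\Lambda(N')|\le|N-N'|\,\Lambda(N')/N'$ for $N'\ge1$. For $N'=0$ we use $\Lambda(N)\le N$ instead. It follows that

$$|\widehat\Psi(z)-\widehat\Psi(z^*)|\le2\sum_{i=1}^Iq_i\,\frac{|N_i(z)-N_i(z^*)|}{n_i}.\tag{7}$$

The quantity $N_i(z^r(\sigma))/n_i$ is a sum of nonnegative contributions of the options, and it is at most 1 for $\sigma^*$. Use it as a coordinate of $a(\sigma)$, repeated $\lceil Iq_i/q\rceil$ times. This creates at most $2I$ coordinates for each $r$. Pad with zeros to dimension $D=2QI$, and apply Lemma 4.1 with accuracy $\eta/(2Q)$. The running time is polynomial because $D=O(\log n)$.

We obtain a selection $\sigma$ with $c(\sigma)\le c(\sigma^*)$ and $\|a(\sigma)-a(\sigma^*)\|_1\le\eta I$. For $z=z^r(\sigma)$, the right-hand side of (7) is then at most $(2q/I)\,\eta I\le8\eta\Psi(z^*)$. Together with (6) and $\Psi(z^*)\ge1$, this yields

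$$(1-11\eta)\Psi(z^*)\le\Psi(z)\le(1+19\eta)\Psi(z^*).\qquad∎$$

**Modifying the network.** We can now prove the main result, for the model of Section 1.

**Theorem 4.3.** *Fix $\tau$, $p$ and $\varepsilon>0$. For instances with convex $\lambda$ and treewidth at most $\tau$, one can compute in polynomial time a list of modifications that contains, for every modification $\mu^*$, a modification $\mu$ with*

$$c(\mu)\le c(\mu^*),\qquad f_\mu(X)\le(1+\varepsilon)f_{\mu^*}(X),\qquad\mathrm{opt}_\mu\ge\mathrm{opt}_{\mu^*}/(1+\varepsilon).$$

*Proof.* We may assume that $\varepsilon\le1$ is rational. Put $\eta=\varepsilon/20$ and $\gamma=\eta/n$, and let $K=K(\tau,p,\eta)$ be the constant of Theorem 2.1. The proof has four parts.

*1. Labels.* Let $\alpha$ be the smallest left endpoint of all admissible intervals, and let $\beta\ge\alpha$ be the largest admissible weight. In any location, two clients share a nearest facility, and one of them is at distance at least $\alpha/2$ from it. Hence $\mathrm{opt}_\mu\ge\alpha^2/2$ for every modification $\mu=(\ell,w)$. The number $t_0=\gamma\alpha^2/(2\beta)$ therefore satisfies

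$$t_0\le\gamma\alpha,\qquad\Psi(t_0w)\le n\beta t_0\le\eta\,\mathrm{opt}_\mu.\tag{8}$$

Let $\Gamma$ consist of 0 and all numbers $t_0(1+\gamma)^i$, $i\ge0$, that do not exceed the sum of the largest admissible edge lengths. For a client $v$, cover its weight interval by polynomially many closed subintervals whose endpoints have ratio at most $1+\eta$. Let $\Omega_v$ contain, from each subinterval, the point nearest to the current weight. For the other vertices put $\Omega_v=\{0\}$.

A *label* of a vertex $v$ consists of:

- a weight $w_v\in\Omega_v$;
- numbers $\delta_0(v),\delta_1(v),\dots,\delta_K(v)\in\Gamma$;
- a depth in $\{0,\dots,n-1\}$;
- if $v\notin X$, a neighbour of $v$, called its parent.

There are polynomially many labels. An admissible length $\ell_e$ of the edge $e=\{u,v\}$ *fits* the labels of $u$ and $v$ if the following conditions hold for both orders of the endpoints.

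(a) If $u$ is the parent of $v$, then $u$ has smaller depth than $v$ and $\delta_0(u)+\ell_e\le(1+\gamma)\delta_0(v)$.

(b) We have $\delta_i(v)\le(1+\gamma)(\delta_i(u)+\ell_e)$ for $i=1,\dots,K$.

(c) For every $t\in[0,\ell_e]$ there is an $i\in\{1,\dots,K\}$ with $\delta_i(u)\le t$ and $\delta_i(v)\le\ell_e-t$.

Condition (c) is a lower bound on $\ell_e$. To see this, consider the pairs $(t,t')\ge0$ for which no $i$ satisfies $\delta_i(u)\le t$ and $\delta_i(v)\le t'$. They form the union of the boxes

$$\Big[0,\min_{i\in A}\delta_i(u)\Big)\times\Big[0,\min_{i\notin A}\delta_i(v)\Big),\qquad A\subseteq\{1,\dots,K\},$$

where $\min\emptyset=\infty$. Thus (c) says that $\ell_e$ is at least the sum of the two side lengths of each nonempty box. Consequently, the fitting lengths form a closed interval, possibly empty, which is computable in polynomial time. Its point nearest to the current length is a cheapest fitting length.

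*2. The selection problem.* Compute a tree decomposition of width at most $\tau$ [5]. By copying bags, make its tree $H$ rooted and binary, and give every vertex and every edge of $G$ its own node whose bag contains it. The options at a node are the labelings of its bag. The state on an edge of $H$ is the labeling of the vertices common to the two bags.

At the node of an edge $e$, keep only the options for which some length fits, and charge the cost of the cheapest such length. At the node of a vertex $v$, charge the cost of $w_v$ and let the option carry the $K^p+1$ numbers

$$z_v^0=w_v\delta_0(v),\qquad z_v^\iota=w_v\min_{1\le k\le p}\delta_{i_k}(v)\quad\text{for }\iota=(i_1,\dots,i_p)\in\{1,\dots,K\}^p.$$

All other options cost nothing. A selection assigns one label to each vertex, and so defines a modification of the same cost. Apply Lemma 4.2 and output the modifications that belong to its list.

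*3. Every selection certifies bounds.* Let $\mu$ be the modification of a selection, and note that $(1+\gamma)^n\le e^\eta$. Following parents from a vertex $v$ leads to $X$ in fewer than $n$ steps. Applying (a) along this path gives $d(v,X)\le e^\eta\delta_0(v)$.

Now let $y$ be any point. Take an edge that contains it, and let $i(y)$ be an index provided by (c) for the position of $y$. A shortest path from $y$ to a vertex $v$ runs along this edge to an endpoint and then along fewer than $n$ edges. Conditions (c) and (b) give $\delta_{i(y)}(v)\le e^\eta d(v,y)$. Applying this to the $p$ points of an optimal location, we obtain

$$f_\mu(X)\le e^\eta\,\Psi(z^0),\qquad\mathrm{opt}_\mu\ge e^{-\eta}\min_\iota\Psi(z^\iota).\tag{9}$$

*4. Every modification has a good selection.* Let $\mu^*=(\ell^*,w^*)$ be any modification, with distance $d^*$ and sets $R_1,\dots,R_K$ from Theorem 2.1. Obtain $\delta_0(v)$ and $\delta_i(v)$ by rounding $d^*(v,X)$ and $d^*(v,R_i)$ down to $\Gamma$. Take parents and depths from a shortest path forest rooted at $X$. Replace each client weight $w_v^*$ by the member of $\Omega_v$ from its subinterval. This changes the weight by a factor of at most $1+\eta$ and does not increase its cost.

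Each length $\ell_e^*$ fits these labels. Condition (a) holds because $d^*(v,X)\ge\alpha\ge t_0$ for $v\notin X$, so that $d^*(v,X)\le(1+\gamma)\delta_0(v)$. For (b), start from $\delta_i(v)\le d^*(u,R_i)+\ell_e^*$. Here either $d^*(u,R_i)\le(1+\gamma)\delta_i(u)$, or $d^*(u,R_i)<t_0\le\gamma\ell_e^*$ by (8). Condition (c) holds because every point of $e$ lies in some $R_i$.

The labels thus form a selection $\sigma^*$ with $c(\sigma^*)\le c(\mu^*)$. We have $d^*(v,R_i)\le(1+\gamma)\delta_i(v)+t_0$. So Theorem 2.1 and (8) give

$$\Psi(z^0(\sigma^*))\le(1+\eta)f_{\mu^*}(X),\qquad\Psi(z^\iota(\sigma^*))\ge\frac{1-2\eta}{(1+\eta)^2}\,\mathrm{opt}_{\mu^*}\quad\text{for all }\iota.$$

Let $\mu$ be the modification of the selection that Lemma 4.2 provides for $\sigma^*$. Then $c(\mu)\le c(\mu^*)$, and (9) yields

$$f_\mu(X)\le e^{3\eta}f_{\mu^*}(X),\qquad\mathrm{opt}_\mu\ge(1-6\eta)\,\mathrm{opt}_{\mu^*}.$$

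Since $e^{3\eta}\le1+\varepsilon$ and $1-6\eta\ge1/(1+\varepsilon)$, the theorem follows. ∎

**Corollary 4.4.** *Fix $\tau$, $p$ and $\varepsilon>0$. For convex $\lambda$ and treewidth at most $\tau$, the following tasks can be solved in polynomial time.*

1. *If InvP is feasible, find a modification with gap at most $1+\varepsilon$ that costs no more than any feasible modification.*
2. *Given a budget, find a modification within the budget that is optimal up to a factor $1+\varepsilon$ for any one of three goals: minimizing the gap, minimizing $f(X)$ (the reverse problem), or maximizing $\mathrm{opt}$ (the downgrading problem).*

*Proof.* For a given modification, $\mathrm{opt}$ is computable in polynomial time. Fix an edge for each facility. Each weighted distance from a vertex to a facility is then the minimum of two affine functions of the $p$ offsets. Hence $f$ is affine on the cells of an arrangement of polynomially many hyperplanes in a $p$-dimensional box, and it suffices to inspect the vertices of these cells.

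Apply Theorem 4.3 with an accuracy $\varepsilon'$ such that $(1+\varepsilon')^2\le1+\varepsilon$, and evaluate every member of the list. For the first task, return the cheapest member with gap at most $1+\varepsilon$. For the second, return the best member within the budget. ∎

## Conclusion

Inverse convex ordered median problems with a fixed number of facilities admit an approximation scheme on all networks of bounded treewidth. Lengths and weights may vary together within positive bounds, the optimal cost is never exceeded, and the prescribed location becomes optimal up to a factor $1+\varepsilon$. Unless P = NP, no such scheme exists for arbitrary multipliers on trees or for the center objective on general graphs, and the error cannot be removed.

The exponent of the running time grows very quickly with $\tau$, $p$ and $1/\varepsilon$, mainly through the constant of Theorem 2.1. A better bound on this constant would be a first step towards a practical method. We also leave open whether the scheme extends to planar networks, or to a number of facilities that is part of the input.
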